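# Limit law of the number of poles of the local linear estimate of the conditional hazard function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local linear estimate of a conditional hazard function is a ratio whose denominator has signed weights, so it can blow up inside the range of the data. We count these poles. We assume that the response is unbounded above, that its hazard varies little over the covariate ball, and that the response kernel is compactly supported, piecewise polynomial and narrow. Let $\Lambda$ be the sum of the absolute weights. If the mean absolute weight and the root mean square weight are comparable, the estimate is free of poles with probability at most $2/(1+\Lambda)+o(1)$, and this bound is sharp. Suppose next that the empirical law of the normalized weights converges, with its second moment, to an atomless law. If $\Lambda$ stays bounded, the number of poles converges to the number of sign changes of a random walk. If $\Lambda\to\infty$ and stronger rate conditions hold, the number of poles divided by $\Lambda$ is asymptotically exponential, and the normalized rank of the first pole is asymptotically $\chi^2_1$. For infinite-dimensional Gaussian curves located by their distance, we prove that $\Lambda\to\infty$ and give its exact equivalent.

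*AMS Subject Classification:* 62G05, 62G20, 62N02, 60G50.

*Key words and phrases:* Functional data, Local linear estimation, Conditional hazard function, Poles, Ballot theorem.

## 1. INTRODUCTION

Since Watson and Leadbetter [23], a standard way to estimate a hazard function has been to divide a density estimate by a survival estimate. For a functional covariate, Ferraty et al. [11] and Quintela-del-Río [19] studied this ratio with kernel weights. Barrientos-Marin et al. [2] introduced local linear weights built on a locating function, and Demongeot et al. [8] used them for the conditional distribution. The resulting hazard estimate was analysed by Massim and Mechab [15] and Merouan et al. [17], and its pointwise normal limit is the subject of Bouanani, Guendouzi and Chemikh [4]. We refer to Spierdijk [21] for a real covariate and to Ferraty and Nagy [10] for weights built on several projections.

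Local linear weights can be negative. Hall et al. [12] pointed out that the estimated distribution function may then leave $[0,1]$, and Seifert and Gasser [20] showed that the variance of a local linear regression estimate may be infinite. For a hazard the defect is more serious, because every zero of the estimated survival function is a non-integrable singularity. A limit theorem at a fixed time does not detect these zeros. Yet one of them is enough to make an integrated squared error, or the cross-validation criterion of [4, Section 6.1], infinite. We therefore ask: *how many poles does the estimate have, and where do they begin?* We know of no earlier study of this question.

Under the hypotheses of Section 3, the answer depends only on the weights. Theorem 1 gives a sharp lower bound on the probability of a pole. Theorems 2 and 3 give the limit law of the number of poles, according as the total absolute weight stays bounded or diverges. These results apply to any weights that satisfy the hypotheses, and we verify the conditions on the weights for local linear estimates. For example, with the uniform kernel at a boundary point of a real covariate, the limiting probability of a pole exceeds $0.39$. For Gaussian curves located by their distance, it is one.

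We reduce the problem to a random walk, and the tools used after that are classical. They are the ladder and ballot arguments in [1, 9], Stone's local limit theorem [22] and the moment method of Darling and Kac [7]. Crossing counts for a fixed walk are studied in [13, 18], and records under a small drift in [16]. Here the step law changes with the sample, the responses are not exchangeable, and the path is smoothed.

Section 2 defines the estimate and its poles, and Section 3 lists the hypotheses. The results are in Section 4. Sections 5 and 6 give consequences for confidence bands and worked examples. The lemmas and corollaries are proved in Section 7.

## 2. MODEL AND ESTIMATOR

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $\mathfrak F\times\mathbb R$, where $\mathfrak F$ is a semi-metric space. Given $X=z$, the response has distribution function $L^z$, density $g^z$, survival function $S^z=1-L^z$ and hazard $h^z=g^z/S^z$.

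Fix $x\in\mathfrak F$ and two locating functions $\beta,\rho$, with $|\rho|$ equal to the semi-metric. Let $K$ be a kernel supported in $[-1,1]$, and put
$$K_i=K(\rho(x,X_i)/h_K),\qquad \beta_i=\beta(X_i,x),\qquad B_j=\sum_iK_i\beta_i^j .$$
The local linear weights are
$$W_i=\frac{K_i(B_2-B_1\beta_i)}{B_0B_2-B_1^2}.\tag{1}$$
For a distribution function $T$ and a bandwidth $h_T$, the estimate of [4, 15] is
$$\widehat h^x(t)=-\frac{\widehat S'(t)}{\widehat S(t)},\qquad \widehat S(t)=\sum_iW_i\Big(1-T\Big(\frac{t-Y_i}{h_T}\Big)\Big).\tag{2}$$

In Theorems 1–3, the $W_i$ may be any functions of $X_1,\dots,X_n$ that sum to one and vanish unless $X_i$ lies in the closed ball $B(x,h_K)$. We relabel the sample so that the nonzero weights are $W_1,\dots,W_N$. The corresponding responses are ordered as $Y_{(1)}>\dots>Y_{(N)}$, and $W_{(k)}$ is the weight attached to $Y_{(k)}$.

Under (H3) below, $\widehat S$ is continuous and piecewise polynomial, and it equals one far to the left. It vanishes on $[Y_{(1)}+h_T,\infty)$ and is nonzero immediately to the left of this half-line. This terminal singularity also occurs with positive weights, and we do not count it.

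A **pole** is a bounded connected component of $\{\widehat S=0\}$. Since $\widehat h^x=-(\log|\widehat S|)'$, the estimate is not integrable next to a pole. We write

- $\mathcal N_n$ for the number of poles,
- $y_n^*$ for the smallest zero of $\widehat S$,
- $R_n=\#\{i\le N:Y_i>y_n^*\}$ for the number of subjects still at risk at $y_n^*$.

If all weights are nonnegative, as for the kernel method, then $\mathcal N_n=0$.

## 3. HYPOTHESES AND NOTATIONS

We set $\phi_x(r)=\mathbb P(X\in B(x,r))$ and
$$\Lambda=\sum_i|W_i|,\qquad \kappa^2=N\sum_iW_i^2,\qquad \xi_i=\frac{NW_i}{\kappa}.$$
Thus $1\le\Lambda\le\kappa$. The empirical law $\nu_n$ of $\xi_1,\dots,\xi_N$ satisfies
$$\int u\,d\nu_n=\frac1\kappa,\qquad\int|u|\,d\nu_n=\frac\Lambda\kappa,\qquad\int u^2d\nu_n=1.\tag{3}$$
Limits of quantities that depend on the covariates are limits in probability. The symbol $\mathbb P_X$ denotes probability given the covariates, and $C$ is a constant that may change from line to line.

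**(H1): On the weights.** The laws $\nu_n$ converge weakly to a nonrandom law $\nu$ with $\int u^2d\nu=1$.

Under (H1), the $\nu_n$ are uniformly square integrable and $1/\kappa\to\mu:=\int u\,d\nu$. Also $\Lambda/\kappa\to\int|u|\,d\nu>0$. Hence $\Lambda\to\infty$ exactly when $\mu=0$.

**(H2): On the regularity of the model.** The function $S^x$ is positive on $\mathbb R$. There are $t_0\in\mathbb R$ and $\varepsilon_n\to0$ such that $h^x$ is locally bounded on $[t_0,\infty)$ and, for all $z\in B(x,h_K)$,
$$|L^z(t)-L^x(t)|\le\varepsilon_n\quad(t\le t_0),\qquad |h^z(t)-h^x(t)|\le\varepsilon_nh^x(t)\quad(t\ge t_0).$$

**(H3): On the kernel $T$.** The function $T$ is continuous and piecewise polynomial, with finitely many pieces. It increases strictly on $[-1,1]$ from $T(-1)=0$ to $T(1)=1$.

Let $t_n=\sup\{t:S^x(t)\ge N^{-2}\}$, and define
$$\delta_n=\varepsilon_n\log N,\qquad \eta_n=h_T\sup_{t_0\le t\le t_n}h^x(t).$$

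**(H4): On the bandwidths.**

(i) $N\to\infty$, $\delta_n\to0$ and $\eta_n\to0$.

(ii) $\kappa\delta_n\to0$, $\kappa^2\eta_n\to0$ and $\kappa^4/N\to0$.

- **Remark 1.** Let $r$ be Lipschitz at $x$. Then (H2) holds with $\varepsilon_n=O(h_K)$ in the Gaussian regression model $Y=r(X)+\sigma\epsilon$. It also holds in the proportional hazards model $h^z=h_0e^{r(z)}$ with a Weibull baseline. In both cases $\eta_n/h_T$ is at most a power of $\log N$. Hypothesis (H3) covers the quadratic kernel $T'$ used in [4]. When $\kappa$ is bounded, (H4)(ii) follows from (H4)(i).

## 4. MAIN RESULTS

Let $(\Sigma_k^\nu)_{k\ge1}$ be the random walk with step law $\nu$, and let $Z^\nu$ be its total number of sign changes. We write $\mathcal E$ for an exponential variable of mean one.

**Theorem 1.** *Assume (H2), (H3) and (H4)(i). Assume also that $\kappa\le C\Lambda$ with probability tending to one. Then*
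$$\mathbb P_X(\mathcal N_n=0)\le\frac2{1+\Lambda}+o_P(1).$$

**Theorem 2.** *Assume (H1)–(H3) and (H4)(i), with $\mu>0$. Assume also that $\mathbb P(\Sigma^\nu_k=0)=0$ for all $k\ge1$. Then $\mathcal N_n\xrightarrow{D}Z^\nu$, and*
$$\mathbb P(\mathcal N_n=0)\longrightarrow\exp\Big(-\sum_{k\ge1}\frac{\mathbb P(\Sigma_k^\nu<0)}k\Big).\tag{4}$$
*This limit equals one if and only if $\nu((-\infty,0))=0$.*

**Theorem 3.** *Assume (H1)–(H4), with $\mu=0$ and $\nu$ atomless. Then*
$$\frac{\mathcal N_n}{\Lambda}\xrightarrow{D}\mathcal E,\qquad \frac{R_n}{\kappa^2}\xrightarrow{D}\chi_1^2,\qquad \frac{S^x(y_n^*)}{\sum_iW_i^2}\xrightarrow{D}\chi^2_1.$$

The limits in Theorem 3 do not depend on the response law, on the kernels or on $\nu$.

- **Remark 2.** The bound of Theorem 1 is sharp. Take weights proportional to $1+\theta$ and to $-1$, in proportions $q>1/2$ and $1-q$, with $\theta>0$ irrational. Theorem 2 applies. The walk is positive whenever the corresponding $\pm1$ walk stays nonnegative, and the latter event has probability $(2q-1)/q$. As $\theta\downarrow0$, the bound $2/(1+\Lambda)$ tends to this same number, which ranges over $(0,1)$ as $q$ varies.

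We now return to the weights (1). The first corollary covers designs whose rescaled local law has a nondegenerate limit.

**Corollary 1.** *Let $n\phi_x(h_K)\to\infty$, and let $K$ be continuous on $[-1,1]$ and positive on $(-1,1)$. Suppose that, for some $c_n>0$, the functions $\beta(\cdot,x)/c_n$ are uniformly bounded on $B(x,h_K)$. Suppose also that, given $X\in B(x,h_K)$,*
$$\big(\rho(x,X)/h_K,\ \beta(X,x)/c_n\big)\xrightarrow{D}(U,V),$$
*with $U$ and $V$ atomless. Put*
$$e_j=\mathbb E[K(U)V^j],\qquad \ell=\frac{K(U)(e_2-e_1V)}{e_0e_2-e_1^2},$$
*and suppose that $\ell$ is atomless or almost surely positive.*

*Then, under (H2), (H3) and (H4)(i), the conclusions of Theorem 2 hold for the walk with steps distributed as $\ell$. If $V\ge0$, the limiting probability of a pole is positive.*

The second corollary concerns infinite-dimensional curves and the choice $\beta=\rho$ mentioned in [4, Section 5].

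**Corollary 2.** *Let $X$ be Gaussian in an infinite-dimensional separable Hilbert space, with injective covariance operator. Let $x$ be any point, and take $\beta(z,x)=\rho(x,z)=\|z-x\|$. Let $K(t)=(1-t)^pK_0(t)$ on $[0,1]$, with $p\ge0$ and $K_0$ continuous and positive. Suppose that $h_K\to0$ and $n\phi_x(h_K)\to\infty$, and put*
$$D=\frac{h_K\,\phi_x'(h_K)}{\phi_x(h_K)},$$
*where $\phi_x'$ is the right derivative. Then $D\to\infty$, (H1) holds with an atomless centred $\nu$, and*
$$\frac\Lambda D\to a_p:=\frac{2(p+1)^pe^{-p-1}}{\Gamma(p+1)},\qquad \frac{\kappa^2}{D^2}\to b_p:=\frac{\Gamma(2p+1)}{\Gamma(p+1)^2}.$$
*Under (H2), (H3) and (H4)(i), the estimate has a pole with probability tending to one. If (H4)(ii) also holds, then*
$$\mathcal N_n/D\xrightarrow{D}a_p\mathcal E,\qquad R_n/D^2\xrightarrow{D}b_p\chi_1^2 .$$

**Proofs of the theorems.** We condition on the covariates. By passing to almost surely convergent subsequences, we may treat the weights as deterministic. Put
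$$\xi_{(k)}=\frac{NW_{(k)}}\kappa,\qquad \Sigma_k=\xi_{(1)}+\dots+\xi_{(k)},\qquad \Sigma_0=0,\qquad k(t)=\#\{i\le N:Y_i>t\}.$$
The starting point is the identity
$$\widehat S(t)=\frac\kappa N\int\Sigma_{k(t-h_Tv)}\,dT(v).\tag{5}$$

For $m<N$, let $\widehat S_m$ be the sum in (2) restricted to the $m$ largest responses. Let $\mathcal N^{(m)}$ count the components of $\{\widehat S_m=0\}$ that have a right endpoint. Define
$$R^{(m)}=\max\{k(t)\wedge m:\widehat S_m(t)\le0\},\qquad Z_m=\#\{k<m:\Sigma_k\ne0,\ \Sigma_k\Sigma_{k+1}\le0\}.$$

Consider the event
$$A_m=\{\Sigma_k>0\text{ for }m\le k\le N\}\cap\{Y_{(m)}-Y_{(m+1)}>2h_T\}.$$
On $A_m$, identity (5) shows that $\widehat S$ and $\widehat S_m$ are positive on $(-\infty,Y_{(m)}-h_T]$. To the right of this half-line they coincide. Hence
$$\mathcal N_n=\mathcal N^{(m)}\quad\text{and}\quad R_n=R^{(m)}\qquad\text{on }A_m.\tag{6}$$

We compare the data with a *reference model*. In that model the $Y_{(k)}$ are the order statistics of $N$ independent draws from $L^x$. The $\xi_{(k)}$ are independent with law $\nu_n$, and independent of the $Y_{(k)}$. We use the following five lemmas.

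**Lemma 1.** *Assume (H2). Let $m=m_n\ge1$ satisfy $m^2/N\to0$ and $m\delta_n^2\to0$.*

*(a) The total variation distance between the law of $(\xi_{(k)},Y_{(k)})_{k\le m+1}$ and its law in the reference model tends to zero.*

*(b) In the reference model there are independent standard exponential variables $E_k$, and an event $\Omega_n$ of probability tending to one, all determined by the responses, with the following property. On $\Omega_n$, for $k\le m$,*
$$Y_{(k)}-Y_{(k+1)}\le2h_T\quad\Longrightarrow\quad E_k\le2k\eta_n .$$

**Lemma 2.** *Under (H2) and (H4),*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P_X\big(\Sigma_k\le0\text{ for some }k\in[M\kappa^2,N]\big)=0.$$

**Lemma 3.** *In the reference model, for every $m\ge1$,*
$$\mathbb P(\Sigma_1>0,\dots,\Sigma_m>0)\le\frac2{1+\Lambda}\Big(1+\frac{2\kappa}{\sqrt m}\Big).$$

In the next two lemmas we work in the reference model, under the assumptions of Theorem 3. We fix $M>0$ and take $m=\lceil M\kappa^2\rceil$.

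**Lemma 4.** *We have $Z_m/\Lambda\xrightarrow{D}\mathcal L_M$, for variables $\mathcal L_M$ such that $\mathcal L_M\xrightarrow{D}\mathcal E$ as $M\to\infty$.*

**Lemma 5.** *We have $\mathcal N^{(m)}-Z_m=o_P(\kappa)$. Moreover, with $\mathbf B$ a standard Brownian motion,*
$$R^{(m)}/\kappa^2\xrightarrow{D}G_M:=\sup\{u\le M:\mathbf B_u+u\le0\}.$$

**Proof of Theorem 1.** Fix $m$. By Lemma 1, with probability tending to one the first $m$ gaps $Y_{(k)}-Y_{(k+1)}$ exceed $2h_T$. Then $\widehat S$ takes each value $\kappa\Sigma_k/N$, $1\le k\le m$, somewhere to the left of $Y_{(1)}+h_T$. If there is no pole, all these values are positive. Lemmas 1 and 3 give
$$\mathbb P_X(\mathcal N_n=0)\le\frac2{1+\Lambda}+\frac{C}{\sqrt m}+o(1).$$
Since $m$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 2.** Here $\kappa\to1/\mu<\infty$. Fix $m$, and suppose that the first $m$ gaps exceed $2h_T$. Then $\widehat S_m$ passes strictly monotonically from each value $\kappa\Sigma_k/N$ to the next, so $\mathcal N^{(m)}=Z_m$. By Lemma 1, this holds with probability tending to one.

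By Lemma 1 and (H1), $(\Sigma_k)_{k\le m}$ converges in law to $(\Sigma_k^\nu)_{k\le m}$. The limit walk avoids zero, so $Z_m$ converges to its number of sign changes up to time $m$. Lemmas 1 and 2 give $\lim_m\liminf_n\mathbb P_X(A_m)=1$. Also $Z^\nu<\infty$, because $\mu>0$. By (6), $\mathcal N_n\xrightarrow{D}Z^\nu$.

The walk drifts to $+\infty$, so $Z^\nu=0$ exactly when it is always positive. The probability of this event is the right side of (4), by the Sparre Andersen–Spitzer formula [9, Section XII.7]. ∎

**Proof of Theorem 3.** Take $m=\lceil M\kappa^2\rceil$. By (H4), Lemma 1 applies and $m\eta_n\to0$. Together with Lemma 2, this gives $\lim_M\liminf_n\mathbb P_X(A_m)=1$.

Since $\Lambda\asymp\kappa$, the first limit follows from (6) and Lemmas 1, 4 and 5, by letting $n\to\infty$ and then $M\to\infty$. In the same way, $R_n/\kappa^2$ converges to the last zero $G_\infty$ of $\mathbf B_u+u$. By time inversion, $1/G_\infty$ has the law of the hitting time of $-1$ by a standard Brownian motion. Hence $G_\infty$ is $\chi_1^2$.

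In the reference model the $S^x(Y_{(k)})$ are uniform order statistics, so
$$\max_{k\le m+1}|NS^x(Y_{(k)})-k|=O_P(\kappa).$$
When $R_n\ge1$ we have $Y_{(R_n+1)}\le y_n^*<Y_{(R_n)}$. The third limit therefore follows from the second. ∎

## 5. CONFIDENCE BANDS

Theorem 3 says how far into the tail the estimate can be used. Let $0<\alpha<1$, let $u_{1-\alpha/2}$ be the standard normal quantile, and put
$$k_\alpha=\Big\lceil u_{1-\alpha/2}^2\,N\sum_iW_i^2\Big\rceil .$$
Under the assumptions of that theorem,
$$\mathbb P\big(\widehat h^x\text{ has no pole in }(-\infty,Y_{(k_\alpha)}]\big)\longrightarrow1-\alpha.$$
The rank $k_\alpha$ depends only on the covariates, so it is known before the responses are observed.

Since $R_n=o_P(N)$, we have $y_n^*>t_0$ with probability tending to one. The true hazard is locally bounded on $[t_0,\infty)$. Consequently, any band of bounded width around $\widehat h^x$ on $[t_0,Y_{(k_\alpha)}]$ has asymptotic coverage at most $1-\alpha$, however wide it is. On $[t_0,Y_{(1)}]$, its coverage tends to zero and the integrated squared error is infinite with probability tending to one.

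## 6. ILLUSTRATION

The values in this section come from exact calculations. No simulation is reported.

**6.1. About the response bandwidth.** Changing $h_T$ does not suffice to remove the poles. Just to the left of $Y_{(1)}+h_T$, the function $\widehat S$ has the sign of $W_{(1)}$. So if $W_{(1)}<0$, there is a pole for every $h_T>0$.

Assume (H1), (H2), $N\to\infty$, $\delta_n\to0$ and $\nu(\{0\})=0$. By Lemma 1(a), the probability that $W_{(1)}<0$ tends to $\nu((-\infty,0))$. In Corollary 2 this limit is $1-e^{-p-1}$.

Negative weights also destroy the moments at a fixed time $y$. Suppose that the $g^{X_i}$ are bounded away from zero on $[y-2h_T,y+2h_T]$. Consider the event $\{Y_{(1)}>y+h_T\}$, which excludes the terminal singularity. Given the covariates, an estimate with positive weights is bounded on this event.

If one weight is negative, choose two weights of opposite signs. Place the response with the smaller absolute weight above $y+h_T$, and let the other one range over $[y-h_T,y+h_T]$. Place all remaining responses below $y-h_T$. As a function of the moving response, $\widehat S(y)$ reaches zero, and $|\widehat h^x(y)|$ is the absolute derivative of $\log|\widehat S(y)|$. Hence $|\widehat h^x(y)|$ has infinite conditional mean on the same event.

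**6.2. About the locating functions.** We assume (H2) and (H3) throughout, and (H4)(i) in the first two examples.

*Centred designs.* If $e_1=0$ in Corollary 1, then $\ell>0$ and the probability of a pole tends to zero. For the uniform kernel and $c_n=h_K$, this is the situation described by the centring condition (H4)(i) of [4].

*Finite dimension.* Take the uniform kernel and $\beta=\rho\ge0$. Suppose that $\phi_x(tr)/\phi_x(r)\to t^d$ as $r\to0$, with $0<d<\infty$. Then $U=V$ has density $du^{d-1}$ on $[0,1]$, and
$$\ell=(d+1)^2-(d+1)(d+2)U,\qquad \mathbb E\ell^+=(d+1)\Big(\frac{d+1}{d+2}\Big)^d.$$
By Theorem 1, the limiting probability of no pole is at most $1/\mathbb E\ell^+<e/(d+1)$.

The case $d=1$ includes ordinary local linear smoothing at a boundary point. There $\ell=4-6U$, and $\mathbb P(\Sigma_k^\nu<0)$ equals $1/3$, $2/9$ and $1/6$ for $k=1,2,3$. By (4), the limiting probability of a pole exceeds $1-e^{-1/2}>0.39$.

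*Gaussian curves.* In Corollary 2, the uniform kernel gives $(a_0,b_0)=(2/e,1)$ and the quadratic kernel gives $(a_1,b_1)=(4/e^2,2)$.

Let $X$ be centred, with covariance eigenvalues $\lambda_j\asymp j^{-a}$ for some $a>1$. Let $x$ lie in its Cameron–Martin space. Formula (11) below gives $h_K^2\asymp\gamma^{1/a-1}$ and $D\asymp\gamma^{1/a}$. Therefore
$$D\asymp h_K^{-2/(a-1)}\asymp\log\big(1/\phi_x(h_K)\big).$$
For the models of Remark 1, the following conditions are sufficient, with $c,c'>0$.

| Bandwidths | (H4)(i) | (H4)(ii) |
|---|---|---|
| $n\phi_x(h_K)=n^{c}$ with $c<1$, and $h_T=n^{-c'}$ | $a>3$ | $a>5$ |
| $n\phi_x(h_K)=(\log n)^{c}$, and $h_T=(\log n)^{-c'}$ | $a>1$ | $a>3$, $c>4$, $c'>2$ |

Under (H4)(i), a pole occurs with probability tending to one. The second row includes Brownian motion, for which $a=2$. When (H4)(ii) also holds, there are of order $\log n$ poles, and they begin when of order $(\log n)^2$ subjects remain at risk.

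**Conclusion.** Under our hypotheses, the total absolute weight $\Lambda$ governs the poles of the local linear hazard estimate. It bounds the probability of avoiding them, and when it diverges it sets the scale of their number. We have not determined the limit law for bounded responses, or when $\kappa^2\eta_n$ does not tend to zero. For infinite-dimensional curves, we have verified (H1) only when the locating function is the distance.

## 7. APPENDIX

Let $H^z=-\log S^z$. Hypothesis (H2) gives $|H^z-H^x|\le C\varepsilon_n$ on $(-\infty,t_0]$. Integrating the hazards then gives $|H^z-H^x|\le C\delta_n$ on $(-\infty,t_n]$. Hence, when $\delta_n\to0$, we have uniformly for $z\in B(x,h_K)$
$$|S^z-S^x|\le C\delta_nS^x\ \text{ on }(-\infty,t_n],\qquad |g^z-g^x|\le C\delta_ng^x\ \text{ on }[t_0,t_n].\tag{7}$$

**Proof of Lemma 1.** (a) Choose $d_n\to\infty$ so slowly that $d_nm\delta_n^2\to0$ and $d_nm/N\to0$. Choose $u$ with $S^x(u)=d_nm/N$. For large $n$, we have $t_0\le u\le t_n$.

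Let $Y_1',\dots,Y_N'$ be independent with law $L^x$. We bound the squared Hellinger distance between $Y_i\vee u$ and $Y_i'\vee u$ using (7). There are three contributions:

- the atom at $u$ contributes at most $C\delta_n^2S^x(u)^2$;
- the interval $(u,t_n]$ contributes at most $C\delta_n^2S^x(u)$;
- the half-line $(t_n,\infty)$ contributes at most $CN^{-2}$.

The sum over $i$ is $O(d_nm\delta_n^2+1/N)$, which tends to zero. So the vectors $(Y_i\vee u)_i$ and $(Y'_i\vee u)_i$ can be coupled to agree with probability tending to one. With probability tending to one, at least $m+1$ of the $Y_i'$ exceed $u$.

The ranks of the $Y_i'$ form a uniform permutation, independent of their order statistics. The first $m+1$ normalized weights are thus a sample without replacement from $\xi_1,\dots,\xi_N$. Its law is within $(m+1)^2/N$, in total variation, of that of a sample with replacement.

(b) The $H^x(Y_i')$ are standard exponential. By Rényi's representation, the variables
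$$E_k=k\big(H^x(Y_{(k)})-H^x(Y_{(k+1)})\big)$$
are independent standard exponentials. Take $\Omega_n=\{Y_{(m+1)}\ge t_0,\ Y_{(1)}\le t_n\}$. Its probability tends to one, and on it $E_k\le k\eta_n(Y_{(k)}-Y_{(k+1)})/h_T$ for $k\le m$. ∎

**Proof of Lemma 2.** Put $s^2=\kappa^2/N$, $A=\sqrt M\ge1$ and
$$\widetilde S(t)=\sum_iW_i\mathbf 1_{\{Y_i>t\}}=\frac\kappa N\Sigma_{k(t)}.$$
Choose $u$ with $S^x(u)=As^2$. Then $u\le t_n$. Since $\Lambda\delta_n\to0$, (7) gives, for large $n$ and all $t\le u$,
$$\mathbb E_X\widetilde S(t)\ge\tfrac12S^x(t),\qquad S^{X_i}(t)\le2S^x(t).$$

For $j\ge0$, let $J_j=\{t\le u:2^jAs^2\le S^x(t)\le2^{j+1}As^2\}$. We symmetrize with independent random signs $\sigma_i$. Given the responses, $\sum_i\sigma_iW_i\mathbf 1_{\{Y_i>t\}}$ runs through the partial sums of independent centred variables as $t$ decreases. Symmetrization and Doob's inequality give
$$\mathbb E_X\sup_{J_j}|\widetilde S-\mathbb E_X\widetilde S|^2\le16\sum_iW_i^2\sup_{J_j}S^{X_i}\le C\,2^jAs^4.$$

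By Markov's inequality, $\widetilde S$ is nonpositive somewhere on $J_j$ with probability at most $C/(2^jA)$. Summing over $j$, we find that $\Sigma_k>0$ for all $k\ge k(u)$, except with probability $C/A$. Finally $\mathbb E_Xk(u)\le2A\kappa^2$, so $\mathbb P_X(k(u)>M\kappa^2)\le2/A$. ∎

**Proof of Lemma 3.** Let $\pi_k=\mathbb P(\Sigma_1>0,\dots,\Sigma_k>0)$, with $\pi_0=1$. Call $k$ a record if $\Sigma_k>\Sigma_j$ for all $0\le j<k$. Reversing the first $k$ steps shows that this event has probability $\pi_k$.

If $k$ is a record, the next step raises the running maximum by $\xi_{(k+1)}^+$. By (3), $\mathbb E\xi_{(k+1)}^+=(1+\Lambda)/(2\kappa)$. Since $\pi_k$ is nonincreasing,
$$m\pi_m\frac{1+\Lambda}{2\kappa}\le\mathbb E\max_{0\le k\le m}\Sigma_k\le\frac m\kappa+2\sqrt m .$$
The last inequality is Doob's inequality for the martingale $\Sigma_k-k/\kappa$. ∎

**Proof of Lemma 4.** Put $c_\nu=\int|u|\,d\nu$ and $f(u)=(2\pi u)^{-1/2}e^{-u/2}$. The number $f(u)$ is the density of $\mathbf B_u+u$ at zero, and $\int_0^\infty f=1$.

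*Claim 1.* For large $n$ and all $k\ge0$,
$$\sup_a\mathbb P(\Sigma_k\in[a,a+1])\le C(k+1)^{-1/2}.\tag{8}$$
If $k/\kappa^2\to u>0$ and $a=o(\kappa)$, then for every bounded interval $J$,
$$\kappa\,\mathbb P(a+\Sigma_k\in J)\to f(u)|J|.\tag{9}$$

*Proof of Claim 1.* Let $\varphi_n$ be the characteristic function of $\nu_n$. Uniform square integrability gives, uniformly in $n$,
$$\varphi_n(\theta)=1+i\theta/\kappa-\theta^2/2+o(\theta^2)\qquad(\theta\to0).$$
So $|\varphi_n(\theta)|\le e^{-\theta^2/4}$ on some fixed interval $[-\theta_0,\theta_0]$ for large $n$. Esseen's concentration inequality gives (8).

The same expansion gives $\varphi_n(\theta/\kappa)^k\to e^{u(i\theta-\theta^2/2)}$. Since $\nu$ is atomless, $|\varphi_n|$ is eventually bounded away from one on every compact set that excludes zero. Let $\psi$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give
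$$\kappa\,\mathbb E\psi(a+\Sigma_k)\to f(u)\int\psi .$$
Convergence on this class of test functions implies vague convergence to $f(u)$ times Lebesgue measure [5, Chapter 10]. This proves (9).

Let $\mathbb P_a$ refer to the walk started at $a$, and define
$$I_k=\mathbf 1\{\Sigma_k\ne0,\ \Sigma_k\Sigma_{k+1}\le0\},\qquad I_k'=I_k\mathbf 1\{|\xi_{(k+1)}|\le\sqrt\kappa\}.$$

*Claim 2.* We have $\sup_a\mathbb P_a(I_k'=1)\le C(k+1)^{-1/2}$. If $k/\kappa^2\to u>0$, then $\kappa\,\mathbb P_a(I_k'=1)\to c_\nu f(u)$, uniformly for $|a|\le\sqrt\kappa$.

*Proof of Claim 2.* If $I_k=1$, both $|\Sigma_k|$ and $|\Sigma_{k+1}|$ are at most $|\xi_{(k+1)}|$. Condition on this step and use (8). We obtain the first bound, and also
$$\sup_a\mathbb P_a(I_k\ne I_k')\le\frac C{\sqrt{k+1}}\int_{|v|>\sqrt\kappa}(1+|v|)\,d\nu_n(v)\le\frac C{\sqrt{\kappa(k+1)}}.\tag{10}$$

Next, $\mathbb P_a(I_k=1)=\mathbb E_aF_n(\Sigma_k)$, where $F_n(0)=0$ and
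$$F_n(v)=\nu_n((-\infty,-v])\quad(v>0),\qquad F_n(v)=\nu_n([-v,\infty))\quad(v<0).$$
These functions are monotone on each half-line and bounded by $1\wedge v^{-2}$. Since $\nu$ is atomless, they converge uniformly to the analogous function $F$ of $\nu$, and $\int F=c_\nu$.

On a bounded interval, approximate $F$ from above and below by step functions and apply (9). Outside that interval, use (8) and the bound $v^{-2}$. This gives $\kappa\,\mathbb P_a(I_k=1)\to c_\nu f(u)$ along every sequence $a=o(\kappa)$. Together with (10), this proves the claim.

Now put $Z_m'=\sum_{k<m}I_k'$. By (10), $\mathbb E(Z_m-Z_m')=O(\sqrt\kappa)$. The $r$-th factorial moment of $Z_m'$ is
$$r!\sum_{0\le k_1<\dots<k_r<m}\mathbb E\,I'_{k_1}\cdots I'_{k_r}.$$
Let $\underline q(k)$ and $\overline q(k)$ be the infimum and supremum of $\mathbb P_a(I_k'=1)$ over $|a|\le\sqrt\kappa$. When $I_k'=1$, we have $|\Sigma_{k+1}|\le\sqrt\kappa$. By the Markov property, each expectation above therefore lies between
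$$\prod_{i=1}^r\underline q(k_i-k_{i-1}-1)\quad\text{and}\quad\prod_{i=1}^r\overline q(k_i-k_{i-1}-1),$$
where $k_0=-1$.

We use Claim 2, dominated convergence with the bound $C\prod_iu_i^{-1/2}$, and $\Lambda/\kappa\to c_\nu$. Since $\Lambda\to\infty$, factorial and ordinary moments have the same normalized limits. Thus
$$\mathbb E\Big(\frac{Z_m'}\Lambda\Big)^r\longrightarrow r!\int_{\substack{u_1,\dots,u_r>0\\u_1+\dots+u_r\le M}}f(u_1)\cdots f(u_r)\,du .$$
These limits are at most $r!$, so they determine a law, which we take as that of $\mathcal L_M$. As $M\to\infty$ they increase to $r!$, the moments of $\mathcal E$. ∎

**Proof of Lemma 5.** Cut the sequence $Y_{(1)},\dots,Y_{(m)}$ into clusters at every gap larger than $2h_T$. To a cluster with indices $k+1,\dots,k+r$, attach the interval
$$J=[Y_{(k+r)}-h_T,\ Y_{(k+1)}+h_T].$$
These intervals are disjoint, and $\widehat S_m$ is locally constant outside them. So every right endpoint counted by $\mathcal N^{(m)}$ belongs to one of them.

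If $r=1$, the function $\widehat S_m$ is strictly monotone on $J$. The cluster then contributes $I_k$ to both $\mathcal N^{(m)}$ and $Z_m$.

If $r\ge2$, the function $\widehat S_m$ has at most $Cr$ polynomial pieces of bounded degree on $J$. The contributions to both counts are therefore at most $Cr$. Both contributions vanish unless
$$|\Sigma_k|\le|\xi_{(k+1)}|+\dots+|\xi_{(k+r)}| .$$
By (3) and (8), this event has probability at most $Cr(k+1)^{-1/2}$. It is independent of the responses.

By Lemma 1(b), the probability that $\Omega_n$ occurs and that $k+1,\dots,k+r$ lie in one cluster is at most $(2m\eta_n)^{r-1}$. Since $m\eta_n\to0$,
$$\mathbb E\big[|\mathcal N^{(m)}-Z_m|\,\mathbf 1_{\Omega_n}\big]\le C\sum_{k<m}\frac1{\sqrt{k+1}}\sum_{r\ge2}r^2(2m\eta_n)^{r-1}=O(\sqrt m\,m\eta_n)=o(\kappa).$$
This proves the first assertion.

The same bound shows that, with probability tending to one, no cluster has more than $\kappa$ members. By (5), $N\widehat S_m(t)/\kappa$ is then a convex combination of values $\Sigma_j$ with $|j-(k(t)\wedge m)|\le\kappa$.

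Uniform square integrability gives Lindeberg's condition. By Donsker's theorem, $\Sigma_{\lfloor\kappa^2u\rfloor}/\kappa$ converges in law to $\mathbf B_u+u$, uniformly on compact sets. Since $\kappa=o(\kappa^2)$, we obtain
$$\sup_t\Big|\frac{N\widehat S_m(t)}{\kappa^2}-\frac{\Sigma_{k(t)\wedge m}}\kappa\Big|=o_P(1).$$

Use a Skorokhod representation, and note that $k(t)\wedge m$ takes every value from $0$ to $m$. For each $\epsilon>0$, all limit points of $R^{(m)}/\kappa^2$ lie between
$$\sup\{u\le M:\mathbf B_u+u<-\epsilon\}\quad\text{and}\quad\sup\{u\le M:\mathbf B_u+u\le\epsilon\},$$
where $\sup\emptyset=0$. Almost surely, $\mathbf B_u+u$ takes negative values arbitrarily near time zero, has no local minimum at level zero, and is nonzero at time $M$. Both bounds therefore tend to $G_M$ as $\epsilon\downarrow0$. ∎

**Proof of Corollary 1.** Let $N'$ be the number of covariates in the ball, so that $N'\to\infty$. The law of large numbers for bounded triangular arrays gives $B_j/(N'c_n^j)\to e_j$. Moreover $e_0e_2>e_1^2$, because $K(U)>0$ almost surely and $V$ is not constant.

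By (1), the numbers $N'W_i$ are uniformly bounded with probability tending to one. Their empirical law over the ball converges to the law of $\ell$. This law has no atom at zero, so $N/N'\to1$. Thus (H1) holds, with $\nu$ the law of $\ell/(\mathbb E\ell^2)^{1/2}$.

We have $\mathbb E\ell=1$, and the limit walk avoids zero by the assumption on $\ell$. So Theorem 2 applies. Finally, $\mathbb E[\ell V]=0$. If $V\ge0$, then $V>0$ and $\ell\ne0$ almost surely, which forces $\mathbb P(\ell<0)>0$. ∎

**Proof of Corollary 2.** We write $h=h_K$. The first claim is a $\Gamma$-variation property of small ball probabilities, of the kind studied by Mas [14]. We give a proof for an arbitrary centre.

*Claim 3.* We have $D\to\infty$. For every $t\ge0$, the ratio $\phi_x(h(1-t/D))/\phi_x(h)$ is at most $e^{-t}$ and converges to $e^{-t}$.

*Proof of Claim 3.* After a translation, $X$ is centred. Let $\lambda_j>0$ be the eigenvalues of its covariance, and let $x_j$ be the coordinates of $x$ in the eigenbasis. Gaussian measures are log-concave [3], so $\log\phi_x$ is concave and increasing. Its tangent line at $h$ gives the upper bound. It also follows that $\Phi(r)=\phi_x(\sqrt r)$ is log-concave.

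Put $Q=\|X-x\|^2$, and tilt the law of $X$ by $e^{-\gamma Q}$. The coordinates of $X-x$ become independent normal variables with variances and means
$$v_j=\frac{\lambda_j}{1+2\gamma\lambda_j},\qquad \mu_j=-\frac{x_j}{1+2\gamma\lambda_j}.$$
The tilted mean of $Q$ decreases continuously to zero as $\gamma\to\infty$. For small $h$, we may therefore choose $\gamma$ so that
$$h^2=\sum_j(v_j+\mu_j^2),\tag{11}$$
and $\gamma\to\infty$ as $h\to0$.

The tilted variance of $Q$ is $\sigma^2=\sum_j(2v_j^2+4v_j\mu_j^2)$. For each $j$, we have $\gamma v_j\le1/2$ and $\gamma v_j\to1/2$. Hence $\gamma\sigma\to\infty$ and $D':=2\gamma h^2\to\infty$. For $l\ge3$, the $l$-th cumulant of $Q$ is
$$2^{l-1}(l-1)!\sum_j\big(v_j^l+l\,v_j^{l-1}\mu_j^2\big)=O(\gamma^{2-l}\sigma^2)=o(\sigma^l).$$
So $(Q-h^2)/\sigma$ is asymptotically standard normal under the tilted law. The same is true of $(Q+\mathcal E/\gamma-h^2)/\sigma$, with $\mathcal E$ independent of $Q$.

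The density of $Q+\mathcal E/\gamma$ is proportional to $e^{-\gamma r}\Phi(r)$, so it is log-concave. Log-concave densities whose laws converge weakly to the standard normal law converge uniformly to its density [6, Proposition 2]. Since $1/\gamma=o(\sigma)$, we obtain
$$\Phi(h^2-t/\gamma)/\Phi(h^2)\to e^{-t},$$
locally uniformly in $t\in\mathbb R$.

Now $h^2(1-t/D')^2=h^2-(t+o(1))/\gamma$. Thus the concave functions
$$t\longmapsto\log\frac{\phi_x(h(1-t/D'))}{\phi_x(h)}$$
converge locally uniformly to $-t$. Their one-sided derivatives at zero then converge to $-1$, which means that $D/D'\to1$. The claim follows.

For the $N'$ covariates in the ball, put $V_i=D(1-\|X_i-x\|/h)$. By Claim 3, these variables converge in law to $\mathcal E$ and have uniformly exponential tails. So their empirical law converges in probability to that of $\mathcal E$, together with all its moments.

Let $\overline V$ and $w$ be the mean and variance of the $V_i$ with weights $K_i=(V_i/D)^pK_0(1-V_i/D)$. They converge to the mean and variance of a Gamma law of shape $p+1$, and both limits equal $p+1$. Formula (1) can be rewritten as
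$$W_i=\frac{K_i}{B_0}\Big(1+\frac{(D-\overline V)(V_i-\overline V)}w\Big).$$
Hence the empirical law of the $N'W_i/D$ converges, together with its second moment, to the law of
$$\zeta=\frac{\mathcal E^p(\mathcal E-p-1)}{\Gamma(p+2)} .$$
This law is atomless, so $N/N'\to1$.

The function $-t^{p+1}e^{-t}$ is a primitive of $t^p(t-p-1)e^{-t}$. This gives $\mathbb E\zeta=0$ and $\mathbb E|\zeta|=a_p$. Also
$$\mathbb E\big[\mathcal E^{2p}(\mathcal E-p-1)^2\big]=(p+1)^2\,\Gamma(2p+1),$$
so $\mathbb E\zeta^2=b_p$. This proves (H1) and the equivalents of $\Lambda$ and $\kappa$. Theorems 1 and 3 give the remaining assertions. ∎
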